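# A short route to robustness guarantees for feedback-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombino, Simpson-Porco and Bernstein showed that one linear matrix inequality (LMI) certifies the convergence of an approximate gradient method run in closed loop with an uncertain plant. Their proof imports a monotonicity criterion from nonsmooth analysis and a convergence theorem for variational inequalities. We prove the same result, with the same hypotheses, step sizes and rate, without either import. The first is replaced by the ordinary mean value theorem, applied to a single scalar integral. The second is replaced by the observation that the admissible weights map each normal cone of the input set into itself. For the model behind the original power-system study, the proof needs no measure theory.

## I. Introduction

Feedback-based optimization steers a plant by inserting measured outputs into a gradient iteration. The plant's sensitivity is rarely known, so a fixed matrix is often used in its place, and one must then ask whether the loop still converges. The main result of Colombino, Simpson-Porco and Bernstein [1] answers this in two parts. An LMI guarantees that the approximate gradient is strongly monotone for every plant in a linear fractional uncertainty class [1, Prop. 6]. Strong monotonicity and a Lipschitz bound then give geometric convergence to a unique equilibrium [1, Prop. 3].

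Both parts rest on quoted results. The first uses a weighted form of the Luc–Schaible criterion for monotonicity in terms of Clarke Jacobians [2]. The shortest proof of such a criterion known to us is that of Davydov, Proskurnikov and Bullo [3, Thm. 16], which treats open domains and invokes Clarke's vector mean value theorem [4, Prop. 2.6.5]. Beyond Rademacher's theorem, that theorem needs a Fubini argument to select good segments, the fundamental theorem of calculus for Lipschitz functions, and a limiting argument with convex hulls of generalized Jacobians. The second part identifies a weighted projection with the Euclidean one and appeals to [5, Thm. 12.1.2]. The later treatment in [6, Prop. 2.1] relies on the same theorem.

In this note we

- pass from Jacobians to increments by differentiating one scalar function, which removes the nonsmooth mean value theorem and the three steps behind it;
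- obtain existence, uniqueness and convergence from one inequality between normal vectors, with no weighted projection and no theory of variational inequalities;
- show that, for the soft-constrained problem of [1], the LMI applies directly to increments, so that no generalized Jacobian has to be computed.

The ingredients are classical, and our contribution is the shorter route through them. Clarke's proof also fixes one endpoint of a segment and varies the other. The saving here comes from integrating over the free endpoint *before* differentiating. That averaging restores differentiability is the principle of Steklov averages and randomized smoothing (see, e.g., [7]), although we need no smoothing parameter. Our contraction estimate combines the usual proof that resolvents are nonexpansive [8] with the expansion of a square used in [5]. The multiplier step is the S-procedure, as in [1]. Applying multipliers to increments is standard in robust control [9], [10].

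*Notation:* For $P\succ0$, write $\langle x,x'\rangle_P=x^{\mathsf T}Px'$ and $\|x\|_P^2=\langle x,x\rangle_P$. Norms without a subscript are Euclidean. The set $\mathcal U\subseteq\mathbb R^n$ is closed and convex, and has more than one point, the singleton case being trivial. The Euclidean projection onto it is $\operatorname{Proj}_{\mathcal U}$, and its normal cone at $u\in\mathcal U$ is
$$\mathcal N(u)=\{a : a^{\mathsf T}(x-u)\le0\ \text{ for all }x\in\mathcal U\}.$$

## II. Preliminaries

Interiors, balls, derivatives and Lebesgue measure are taken relative to the affine hull of $\mathcal U$ unless stated otherwise. We write $\partial F(u)$ for a matrix representing the derivative of $F$ at $u$.

**Definition 1 (Monotonicity).** A map $F:\mathcal U\to\mathbb R^n$ is *$\rho$-strongly monotone* with respect to $P$, where $\rho>0$, if
$$\langle x-x',F(x)-F(x')\rangle_P\ge\rho\|x-x'\|_P^2\qquad\text{for all }x,x'\in\mathcal U.\tag{1}$$
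It is *monotone* if (1) holds with $\rho=0$.

**Definition 2 (Clarke Jacobian).** For locally Lipschitz $F$, the set $\partial_CF(u)$ is the convex hull of all limits of $\partial F(u_i)$ along sequences $u_i\to u$ of points of differentiability.

A constant sequence shows that $\partial F(u)\in\partial_CF(u)$ whenever the derivative exists.

Apart from elementary calculus and dominated convergence, we use three textbook facts.

- *Rademacher's theorem* [11, Sec. 3.1]: a locally Lipschitz map between finite-dimensional spaces is differentiable almost everywhere in the interior of its domain.
- *Optimality of the projection* [8]: for $u\in\mathcal U$, one has $u=\operatorname{Proj}_{\mathcal U}(v)$ if and only if $v-u\in\mathcal N(u)$.
- *Banach's theorem*: a contraction of a nonempty complete metric space has exactly one fixed point.

The next proposition carries all the analysis in the proof.

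**Proposition 1 (From Jacobians to increments).** *Let $F:\mathcal U\to\mathbb R^n$ be locally Lipschitz, $P\succ0$ and $\rho\in\mathbb R$. Suppose that, for almost every $u\in\mathcal U$, the matrix $J=\partial F(u)$ satisfies*
$$\langle d,Jd\rangle_P\ge\rho\|d\|_P^2\qquad\text{for all }d\in\mathbb R^n.\tag{2}$$
*Then (1) holds. In particular, (1) holds if (2) is satisfied by all $J\in\partial_CF(u)$, $u\in\mathcal U$.*

*Proof:* Subtracting $\rho u$ from $F(u)$, we may take $\rho=0$. Suppose that (1) fails at a pair $x,x'$. After translations, $x'=0$ and $F(0)=0$, so $\langle x,F(x)\rangle_P<0$. Since $F$ is continuous and the relative interior of a convex set is dense in it, this strict inequality holds for all $x$ in some closed ball $K\subseteq\mathcal U$. By convexity we may define
$$\varphi(t)=\int_K\langle x,F(tx)\rangle_P\,dx,\qquad 0\le t\le1,$$
and then $\varphi(1)<0=\varphi(0)$.

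The map $F$ is Lipschitz on the compact set $\{tx: 0\le t\le 1,\ x\in K\}$. Hence the difference quotients in $t$ of the integrand are uniformly bounded, and $\varphi$ is continuous. Fix any $t\in(0,1)$. Dilations preserve null sets, so $\partial F(tx)$ exists and satisfies (2) for almost every $x\in K$. Dominated convergence gives
$$\varphi'(t)=\int_K\langle x,\partial F(tx)\,x\rangle_P\,dx\ge0 .$$
As this holds for *every* $t\in(0,1)$, the mean value theorem yields $\varphi(1)\ge\varphi(0)$, a contradiction. ∎

**Remark 1 (Another convention for thin sets).** If $\mathcal U$ has no interior in $\mathbb R^n$, one might instead take $F$ to be locally Lipschitz on a neighborhood of $\mathcal U$ and compute $\partial_CF$ in $\mathbb R^n$. The last assertion of Proposition 1 remains true.

Indeed, fix $x,x'\in\mathcal U$ and $\varepsilon>0$. On a sufficiently thin closed convex neighborhood of the segment $[x,x']$, every Jacobian satisfies (2) with $\rho-\varepsilon$ in place of $\rho$. Otherwise there would be points $u_i$ approaching the segment and vectors $d_i$ with $\|d_i\|_P=1$ and $\langle d_i,\partial F(u_i)d_i\rangle_P<\rho-\varepsilon$. The bounded sequence $(u_i,d_i,\partial F(u_i))$ would have a limit point $(u,d,J)$ with $u\in[x,x']$ and $J\in\partial_CF(u)$ violating (2). Now apply Proposition 1 on that neighborhood and let $\varepsilon\to0$.

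## III. Feedback optimization with an approximate gradient

### A. The closed loop

The plant is $y=\pi(u,w)\in\mathbb R^m$, where $w$ is an unknown constant disturbance and $\pi$ is continuously differentiable in $u$. The goal is to minimize $f(u)+g(y)$ over $u\in\mathcal U$, where $f$ and $g$ are convex with Lipschitz gradients. Replacing the sensitivity $\partial\pi(u,w)$ by a fixed matrix $\Pi$ gives the approximate gradient
$$F_w(u)=\nabla f(u)+\Pi^{\mathsf T}\nabla g(\pi(u,w)).$$
The online approximate gradient (OAG) algorithm of [1] is
$$u_{k+1}=T(u_k),\qquad T(u)=\operatorname{Proj}_{\mathcal U}\big(u-\tau F_w(u)\big),\qquad u_1\in\mathcal U .$$

### B. Equilibria and convergence

The following definition and assumption are those of [1].

**Definition 3 (Online approximate solution).** A point $\bar u\in\mathcal U$ is an *online approximate solution* if $-F_w(\bar u)\in\mathcal N(\bar u)$.

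**Assumption 1.** $\mathcal U=\mathbb R^{n_1}\times\mathcal U_2\times\mathcal U_3$, where $\mathcal U_2$ is a product of closed, possibly unbounded, intervals and $\mathcal U_3$ is closed and convex.

Let $\mathcal P$ be the set of matrices $\operatorname{blkdiag}(P_1,P_2,I)\succ0$, partitioned accordingly, with $P_2$ diagonal.

Every $P\in\mathcal P$ maps $\mathcal N(u)$ into itself. Indeed, $\mathcal N(u)$ is the product of the normal cones of the factors. The first of these is $\{0\}$, each interval's cone is multiplied by a positive number, and the last cone is left unchanged. Adding the inequalities $(Pa)^{\mathsf T}(x-x')\ge0$ and $(Pa')^{\mathsf T}(x'-x)\ge0$ therefore gives
$$\langle x-x',a-a'\rangle_P\ge0\qquad\text{for }a\in\mathcal N(x),\ a'\in\mathcal N(x').\tag{3}$$
This is our only use of Assumption 1.

**Proposition 2 (Convergence; [1, Prop. 3]).** *Let Assumption 1 hold and $P\in\mathcal P$. Suppose that $F_w$ is $\rho$-strongly monotone with respect to $P$ and $L$-Lipschitz in $\|\cdot\|_P$. Then there is exactly one online approximate solution $\bar u$, and for $0<\tau<2\rho/L^2$,*
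$$\|u_k-\bar u\|_P\le\kappa^{k-1}\|u_1-\bar u\|_P,\qquad \kappa=\sqrt{1-2\tau\rho+\tau^2L^2}<1 .$$
*The choice $\tau=\rho/L^2$ minimizes $\kappa$ and gives $\kappa^2=1-(\rho/L)^2$.*

*Proof:* For $x\in\mathcal U$, write $x-\tau F_w(x)=T(x)+a$ with $a\in\mathcal N(T(x))$, and likewise for $x'$. By (3), $\langle T(x)-T(x'),a-a'\rangle_P\ge0$. Hence
$$\begin{aligned}\|T(x)-T(x')\|_P^2&\le\|T(x)-T(x')+a-a'\|_P^2\\&=\|x-x'-\tau(F_w(x)-F_w(x'))\|_P^2\\&\le(1-2\tau\rho+\tau^2L^2)\|x-x'\|_P^2 .\end{aligned}$$
By Banach's theorem $T$ has a unique fixed point $\bar u$, and taking $x'=\bar u$ gives the rate. Finally, $T(u)=u$ holds exactly when $-\tau F_w(u)\in\mathcal N(u)$, which is Definition 3. ∎

Inequality (3) also gives the error bound of [1], which is obtained there from a further theorem on variational inequalities.

**Proposition 3 (Distance to a KKT point; [1, Prop. 4]).** *Let Assumption 1 hold, and let $F_w$ be $\rho$-strongly monotone with respect to $P\in\mathcal P$. If $\bar u$ is an online approximate solution and $u^\star$ is a KKT point of the true problem, then*
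$$\|\bar u-u^\star\|_P\le\frac{\|r\|_P}{\rho},\qquad r=\big(\Pi-\partial\pi(u^\star,w)\big)^{\mathsf T}\nabla g(\pi(u^\star,w)).$$

*Proof:* The KKT condition reads $r-F_w(u^\star)\in\mathcal N(u^\star)$. With $d=\bar u-u^\star$, inequalities (1) and (3) give
$$\rho\|d\|_P^2\le\langle d,F_w(\bar u)-F_w(u^\star)\rangle_P\le-\langle d,r\rangle_P\le\|d\|_P\|r\|_P .\qquad∎$$

## IV. Certifying monotonicity under uncertainty

Suppose now that $F_w$ is locally Lipschitz and that we know only a set $\mathcal J$ containing $\partial_CF_w(u)$ for all $u\in\mathcal U$. By Proposition 1, it is enough to verify (2) on $\mathcal J$.

### A. Polytopic uncertainty

Let $\mathcal J=\operatorname{co}\{J_1,\dots,J_\nu\}$. Condition (2) is preserved by convex combinations of $J$, so it follows from the vertex inequalities $J_i^{\mathsf T}P+PJ_i\succeq2\rho P$. This is the certificate of [1, Prop. 5].

### B. Linear fractional uncertainty

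Let $\boldsymbol\Delta\subset\mathbb R^{s\times z}$, and let $A,B,C,D$ be matrices of compatible sizes such that $I-D\Delta$ is invertible for all $\Delta\in\boldsymbol\Delta$. Set
$$\mathcal J^{\rm lft}=\{A+B\Delta(I-D\Delta)^{-1}C:\Delta\in\boldsymbol\Delta\}.$$
A symmetric matrix $\Theta$ is a *multiplier* if the quadratic form
$$\sigma(q,p)=\begin{bmatrix}q\\p\end{bmatrix}^{\mathsf T}\Theta\begin{bmatrix}q\\p\end{bmatrix}$$
satisfies $\sigma(q,\Delta q)\ge0$ for all $q$ and all $\Delta\in\boldsymbol\Delta$. The cones used in [1] consist of such matrices. We can now state the main result.

**Proposition 4 (Robust convergence; [1, Props. 3 and 6]).** *Suppose that $P\succ0$, $\rho\ge0$ and a multiplier $\Theta$ satisfy*
$$\begin{bmatrix}A^{\mathsf T}P+PA-2\rho P&PB\\B^{\mathsf T}P&0\end{bmatrix}\succeq\begin{bmatrix}C&D\\0&I\end{bmatrix}^{\mathsf T}\Theta\begin{bmatrix}C&D\\0&I\end{bmatrix}.\tag{4}$$
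*Let $F_w$ be any locally Lipschitz map with $\partial_CF_w(u)\subseteq\mathcal J^{\rm lft}$ for all $u\in\mathcal U$.*

*(i) The map $F_w$ is $\rho$-strongly monotone with respect to $P$, or monotone if $\rho=0$.*

*(ii) Suppose also that $\rho>0$, that Assumption 1 holds with $P\in\mathcal P$, and that $F_w$ is $L$-Lipschitz in $\|\cdot\|_P$. Then for $0<\tau<2\rho/L^2$ the OAG algorithm converges to the unique online approximate solution, at the rate in Proposition 2.*

*Proof:* Written as an inequality between quadratic forms, (4) says that
$$2\langle d,Ad+Bp\rangle_P-2\rho\|d\|_P^2\ge\sigma(Cd+Dp,\,p)\qquad\text{for all }d,p.\tag{5}$$
Let $J\in\mathcal J^{\rm lft}$ correspond to $\Delta$. Given $d$, take $q=(I-D\Delta)^{-1}Cd$ and $p=\Delta q$. Then $Ad+Bp=Jd$ and $Cd+Dp=q$, so the right side of (5) is nonnegative and $J$ satisfies (2). Proposition 1 gives (i), and Proposition 2 gives (ii). ∎

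**Remark 2 (The role of Rademacher's theorem).** Rademacher's theorem supplies only the existence of derivatives, and some result of this kind is implicit in the statement of (i). If a Lipschitz map $F$ on a ball were nowhere differentiable, then $F$ and $-F$ would both have empty Clarke Jacobians. Part (i), with $\mathcal J^{\rm lft}=\{I\}$, would make both maps strongly monotone, which is impossible.

## V. Application to soft output constraints

For the model used in the feeder study of [1], Proposition 1 can be skipped. In that model [1, Sec. V-B],
$$F_w(u)=Hu+h+\eta\,\Pi^{\mathsf T}\psi(\pi(u,w)),\qquad\|\partial\pi(u,w)-\Pi_{\rm nom}\|\le\gamma\ \text{ on }\mathcal U,\tag{6}$$
where $\gamma>0$ and $\psi$ is componentwise soft thresholding. The test uses the matrices
$$A=H,\qquad B=\begin{bmatrix}\eta\Pi^{\mathsf T}&0\end{bmatrix},\qquad C=\begin{bmatrix}\Pi_{\rm nom}\\I_n\end{bmatrix},\qquad D=\begin{bmatrix}0&I_m\\0&0\end{bmatrix},$$
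and multipliers of the form
$$\sigma(q,p)=2\sum_{j=1}^m\lambda_j\,p_{1,j}(q_{1,j}-p_{1,j})+\theta\big(\|q_2\|^2-\gamma^{-2}\|p_2\|^2\big),\qquad\lambda_j,\theta\ge0 .$$

**Proposition 5 (Direct certificate).** *If (4) holds with these data, then every map of the form (6) satisfies (1).*

*Proof:* For $x,x'\in\mathcal U$, let $d=x-x'$, $y=\pi(x,w)$ and $y'=\pi(x',w)$. Put
$$p_1=\psi(y)-\psi(y'),\qquad p_2=y-y'-\Pi_{\rm nom}d .$$
Then $Ad+Bp=F_w(x)-F_w(x')$, and $q:=Cd+Dp$ has blocks $q_1=y-y'$ and $q_2=d$. Each component of $\psi$ is nondecreasing and $1$-Lipschitz, so $p_{1,j}(q_{1,j}-p_{1,j})\ge0$. The mean value inequality for the continuously differentiable map $u\mapsto\pi(u,w)-\Pi_{\rm nom}u$ gives $\|p_2\|\le\gamma\|d\|$. Thus $\sigma(q,p)\ge0$, and (5) yields (1). ∎

The map (6) is Lipschitz on $\mathcal U$. Under Assumption 1, Proposition 2 therefore gives convergence whenever $\rho>0$ and $P\in\mathcal P$.

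## VI. Conclusions

The robustness guarantee of [1] follows from three short computations: a substitution into the LMI, the derivative of one scalar integral, and the expansion of a square. The proof also shows how little of the hypotheses is used. The Jacobian bound is needed only almost everywhere, and the product structure of $\mathcal U$ can be replaced by the condition $P\mathcal N(u)\subseteq\mathcal N(u)$ for all $u\in\mathcal U$.
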